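\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Co}{C_{\Omega}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{A short proof of an a posteriori error bound for the optimal control
of the generalized Oseen equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allendes, Ot\'arola and Rankin proved an explicit a posteriori error bound for
conforming approximations of a linear--quadratic control problem for the
generalized Oseen equations with box constraints. It assumes that bounds for
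the errors in the decoupled state and adjoint equations are available. We give
a short proof, with the same hypotheses and the same constants, that uses no
boundary value problem other than those in the statement. Testing the two error
equations against each other yields one inequality. It shows that either the
state error or the control error is already under control, and the theorem
follows in both cases. The same inequality gives a second bound, in which the
weights of the squared state and control estimators grow like $\vartheta^{-1}$
instead of $\vartheta^{-2}$ as the regularization parameter $\vartheta$ tends
to zero.
\end{abstract}

\section{Introduction}

This note concerns the reliability of an a posteriori error estimator for a
control problem in incompressible flow. The setting is as follows. Let
$\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytopal
domain, let $f,y_\Omega\in L^2(\Omega)^d$, and let $\vartheta>0$. One minimizes
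\begin{equation}\label{eq:cost}
J(y,u)=\tfrac12\|y-y_\Omega\|_{L^2(\Omega)^d}^2
      +\tfrac{\vartheta}{2}\|u\|_{L^2(\Omega)^d}^2
\end{equation}
subject to the \emph{generalized Oseen equations}
\begin{equation}\label{eq:oseen}
-\varepsilon\Delta y+(c\cdot\nabla)y+\kappa y+\nabla p=f+u,\quad
\nabla\cdot y=0\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,
\end{equation}
and to the constraints
\begin{equation}\label{eq:box}
a\le u\le b\quad\text{a.e.\ in }\Omega.
\end{equation}
Here $\varepsilon>0$, $\kappa\ge0$, the field $c\in W^{1,\infty}(\Omega)^d$ is
divergence free, and $a,b\in\mathbb{R}^d$ satisfy $a<b$ in each component. The
Stokes, Brinkman and Oseen models are special cases.

The main result of Allendes, Ot\'arola and Rankin \cite[Theorem 5.1]{AOR}
reduces error estimation for \eqref{eq:cost}--\eqref{eq:box} to error
estimation for two linear problems. Given upper bounds for the errors in the
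decoupled state and adjoint equations, it combines them with a computable
control residual into a guaranteed bound for the total error.

The difficulty is a circular dependence. The control error drives the state
error, which drives the adjoint error, which in turn drives the control error.
When $\vartheta$ is small, chaining the three stability estimates gives nothing.
In \cite{AOR} the circle is broken by introducing two further Oseen problems
and comparing their solutions with the exact and the discrete ones.

We break it by an alternative. The error equations lead directly to an
inequality of the form
\[
X^2+Y^2\le\alpha X+\delta Y,
\]
where $X$ measures a part of the control error, $Y$ is the $L^2$ error in the
state, and $\alpha,\delta\ge0$ are known. Hence $X\le\alpha$ or $Y\le\delta$.
A bound at either point of the circle propagates to all the others. This proves
the theorem with its original constants, for all admissible parameters, with no
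additional problem and no absorption argument. The efficiency analysis of
\cite{AOR} and its estimators for the linear problems are separate results,
which we neither use nor revisit.

Section \ref{sec:prelim} collects notation and standard inequalities, and
section \ref{sec:ocp} recalls the optimality system. Section \ref{sec:fem}
specifies the approximations and discusses earlier work. The theorem is stated
and proved in section \ref{sec:apost}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, for scalar, vector and matrix fields alike. Let
$V=H_0^1(\Omega)^d$, let $Q$ be the space of functions in $L^2(\Omega)$ with
mean zero, and set
\[
\en{\xi}^2=\varepsilon\|\nabla\xi\|^2+\kappa\|\xi\|^2,\qquad \xi\in V.
\]
For $\xi,\zeta\in V$ and $\phi\in Q$, let $\cB(\xi,\phi)=(\phi,\nabla\cdot\xi)$
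and
\begin{align*}
\cA(\xi,\zeta)&=\varepsilon(\nabla\xi,\nabla\zeta)
  +(\kappa\xi+(c\cdot\nabla)\xi,\zeta),\\
\cC(\xi,\zeta)&=\varepsilon(\nabla\xi,\nabla\zeta)
  +(\kappa\xi-(c\cdot\nabla)\xi,\zeta).
\end{align*}

\subsection{Inequalities}
If $\Omega$ lies in a box with sides $l_1,\dots,l_d$, then Poincar\'e's
inequality $\|\xi\|\le C_P\|\nabla\xi\|$ holds on $V$ with
$C_P=\pi^{-1}(\sum_i l_i^{-2})^{-1/2}$. Therefore
\begin{equation}\label{eq:poincare}
\|\xi\|\le\Co\en{\xi},\qquad
\Co=\min\{C_P\,\varepsilon^{-1/2},\kappa^{-1/2}\},
\end{equation}
where $\kappa^{-1/2}=\infty$ if $\kappa=0$. Since $\nabla\cdot c=0$,
integration by parts gives
\begin{equation}\label{eq:forms}
\cA(\xi,\zeta)=\cC(\zeta,\xi),\qquad \cA(\xi,\xi)=\cC(\xi,\xi)=\en{\xi}^2 .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:poincare},
\begin{equation}\label{eq:cont}
|\cA(\xi,\zeta)|,\ |\cC(\xi,\zeta)|\le C_{\rm ct}\en{\xi}\,\en{\zeta},\qquad
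C_{\rm ct}=1+\Co\,\varepsilon^{-1/2}\|\,|c|\,\|_{L^\infty(\Omega)}.
\end{equation}
The classical inf--sup condition \cite{GR} provides $\beta>0$ such that
$\beta\|\phi\|\le\sup_{0\ne\xi\in V}\cB(\xi,\phi)/\|\nabla\xi\|$ for all
$\phi\in Q$. In terms of the energy norm,
\begin{equation}\label{eq:infsup}
\|\phi\|\le C_{\rm is}\sup_{0\ne\xi\in V}\frac{\cB(\xi,\phi)}{\en{\xi}},\qquad
C_{\rm is}=\beta^{-1}(\varepsilon+\kappa C_P^2)^{1/2}.
\end{equation}

Finally, let $\Pi\xi=\min\{b,\max\{a,\xi\}\}$, componentwise. In each component
this is a nondecreasing $1$-Lipschitz function of a real variable, so
\begin{equation}\label{eq:firm}
\|\Pi\xi-\Pi\zeta\|^2\le(\xi-\zeta,\Pi\xi-\Pi\zeta)
\qquad\forall\,\xi,\zeta\in L^2(\Omega)^d .
\end{equation}

\section{The optimal control problem}\label{sec:ocp}

For every $g\in L^2(\Omega)^d$, each of the problems
\begin{align}
\cA(y,\xi)-\cB(\xi,p)&=(g,\xi), & \cB(y,\phi)&=0
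 &&\forall\,(\xi,\phi)\in V\times Q,\label{eq:state}\\
\cC(w,\xi)+\cB(\xi,q)&=(g,\xi), & \cB(w,\phi)&=0
 &&\forall\,(\xi,\phi)\in V\times Q,\label{eq:adjoint}
\end{align}
has a unique solution in $V\times Q$ \cite{GR}. We call $g$ the \emph{load}.
By standard linear--quadratic theory \cite[Chapter 2]{Tr}, problem
\eqref{eq:cost}--\eqref{eq:box} has a unique optimal control $\bar u$, which is
characterized by the optimality system
\begin{equation}\label{eq:opt}
\left\{
\begin{array}{l}
(\bar y,\bar p)\text{ solves \eqref{eq:state} with load }f+\bar u,\\
(\bar w,\bar q)\text{ solves \eqref{eq:adjoint} with load }\bar y-y_\Omega,\\
\bar u=\Pi(-\bar w/\vartheta).
\end{array}
\right.
\end{equation}

\section{Finite element discretization}\label{sec:fem}

The schemes of \cite{AOR} discretize \eqref{eq:opt} with conforming finite
elements on a mesh $\T$. The state and adjoint equations may carry unrelated
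stabilization terms. As in \cite{AOR}, the discrete equations play no part in
the reliability proof. We therefore let
\[
(\bar y_\T,\bar p_\T,\bar w_\T,\bar q_\T,\bar u_\T)
\in V\times Q\times V\times Q\times L^2(\Omega)^d
\]
be arbitrary. This covers every solution of every such scheme.

Let us place our argument among earlier ones. The abstract reduction of the
error to decoupled state and adjoint errors and a control residual is due to
Kohls, R\"osch and Siebert \cite[Theorem 3.2]{KRS}. Fully specified weights
were obtained in \cite{AORs} for a scalar equation and in \cite{AOR} for
\eqref{eq:oseen}. The proof in \cite{AOR} takes the usual route through the
gradient of the reduced cost functional at an approximate control. This requires
the exact state of that control and the exact adjoint of that state, and each
needs an energy estimate of its own.

Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW} proceed differently. They
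eliminate the control, rescale the adjoint, and prove inf--sup stability of the
resulting nonlinear form. Their test function is built from Riesz maps, the
inverse state and adjoint operators, and a tuned parameter. They obtain
two--sided bounds in a different error measure, with a better dependence on
$\vartheta$.

Two of our ingredients are well known. One is \eqref{eq:firm}. The other is
testing the state and adjoint error equations against each other, which produces
the squares of the control and observation errors. It appears in the a priori
analysis of variational discretization \cite[Chapter 3]{HPUU}, in reduced basis
error bounds \cite{KTGV}, and in \cite[(2.18a)]{GKVW}. For unconstrained
problems, a related bound follows from duality \cite[Proposition 3.1]{CKW}.
The step that we have not found elsewhere is the alternative \eqref{eq:alt}.
It is what lets these ingredients give the weights of \cite{AOR} for all values
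of the parameters; see Remark \ref{rk:alt}.

\section{A posteriori error analysis}\label{sec:apost}

\subsection{Reliability analysis}

Let $e_y=\bar y-\bar y_\T$, and define $e_p,e_w,e_q,e_u$ in the same way. For a
fixed $\varrho\ge0$, the total error $E$ is given by
\[
E^2=\en{e_y}^2+\varrho\|e_p\|^2+\en{e_w}^2+\varrho\|e_q\|^2+\|e_u\|^2 .
\]
Let $(\hat y,\hat p)$ solve \eqref{eq:state} with load $f+\bar u_\T$, and let
$(\hat w,\hat q)$ solve \eqref{eq:adjoint} with load $\bar y_\T-y_\Omega$. The
hypotheses are those of \cite{AOR}.

\medskip
\textbf{Assumption 1.} The numbers $\eta_y,\eta_p$ satisfy
$\en{\hat y-\bar y_\T}\le\eta_y$ and $\|\hat p-\bar p_\T\|\le\eta_p$.

\medskip
\textbf{Assumption 2.} The numbers $\eta_w,\eta_q$ satisfy
$\en{\hat w-\bar w_\T}\le\eta_w$ and $\|\hat q-\bar q_\T\|\le\eta_q$.

\medskip
The control residual is
\[
\eta_u=\|\tilde u-\bar u_\T\|,\qquad \tilde u=\Pi(-\bar w_\T/\vartheta).
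\]
With $\mu=4\vartheta^{-2}$, $\omega=C_{\rm is}^2(1+C_{\rm ct})^2$ and
$\lambda=1+\varrho\omega$, the weights are
\begin{align*}
\mathfrak C_y&=2+2\mu\Co^6+4\lambda(\Co^4+\mu\Co^8+2\mu\Co^{12}),\\
\mathfrak C_w&=2+\mu\Co^2+2\mu\lambda(\Co^4+2\Co^8),\\
\mathfrak C_u&=2+2\mu\Co^8+4\lambda(\Co^2+2\Co^6+\mu\Co^{10}+2\mu\Co^{14}).
\end{align*}

\begin{theorem}[global reliability; {\cite[Theorem 5.1]{AOR}}]\label{th:main}
Under \textbf{Assumptions 1} and \textbf{2},
\[
E^2\le\mathfrak C_y\eta_y^2+2\varrho\eta_p^2+\mathfrak C_w\eta_w^2
      +2\varrho\eta_q^2+\mathfrak C_u\eta_u^2 .
\]
\end{theorem}

\begin{proof}
Set
\[
(z,r)=(\bar y-\hat y,\bar p-\hat p),\qquad
(v,s)=(\bar w-\hat w,\bar q-\hat q),\qquad \tilde e=\bar u-\tilde u .
\]
The assumptions, \eqref{eq:poincare} and the definition of $\eta_u$ give
\begin{equation}\label{eq:close}
\|e_y-z\|\le\Co\eta_y,\qquad \|e_w-v\|\le\Co\eta_w,\qquad
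\|e_u-\tilde e\|=\eta_u .
\end{equation}

\smallskip\noindent
\emph{Step 1: the error equations.}
By linearity, $(z,r)$ solves \eqref{eq:state} with load $e_u$, and $(v,s)$
solves \eqref{eq:adjoint} with load $e_y$. In particular, $\cB(z,\cdot)$ and
$\cB(v,\cdot)$ vanish on $Q$. Testing the first problem with $z$ gives
$\en{z}^2=(e_u,z)$, so $\en{z}\le\Co\|e_u\|$. Then
\[
\cB(\xi,r)=\cA(z,\xi)-(e_u,\xi)\le(1+C_{\rm ct})\Co\|e_u\|\,\en{\xi},
\]
and \eqref{eq:infsup} gives $\|r\|^2\le\omega\Co^2\|e_u\|^2$. The same argument
applies to $(v,s)$. Thus
\begin{equation}\label{eq:stab}
\begin{aligned}
\en{z}^2+\varrho\|r\|^2&\le\lambda\Co^2\|e_u\|^2, &\qquad
\|z\|&\le\Co^2\|e_u\|,\\
\en{v}^2+\varrho\|s\|^2&\le\lambda\Co^2\|e_y\|^2, &\qquad
\|v\|&\le\Co^2\|e_y\|.
\end{aligned}
\end{equation}
Testing each problem with the velocity of the other gives
\begin{equation}\label{eq:cross}
(e_u,v)=\cA(z,v)=\cC(v,z)=(e_y,z).
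\end{equation}

\smallskip\noindent
\emph{Step 2: the alternative.}
Inequality \eqref{eq:firm}, applied to $-\bar w/\vartheta$ and
$-\bar w_\T/\vartheta$, reads
\begin{equation}\label{eq:mono}
\vartheta\|\tilde e\|^2\le-(e_w,\tilde e).
\end{equation}
Add $\|e_y\|^2$ to both sides and use \eqref{eq:cross}, then \eqref{eq:close}
and \eqref{eq:stab}. With $\delta=\Co\eta_y+\Co^2\eta_u$, this gives
\begin{equation}\label{eq:key}
\begin{aligned}
\|e_y\|^2+\vartheta\|\tilde e\|^2
&\le(e_y,e_y-z)+(v,e_u-\tilde e)-(e_w-v,\tilde e)\\
&\le\delta\|e_y\|+\Co\eta_w\|\tilde e\|.
\end{aligned}
\end{equation}
The two terms on the left cannot both exceed the corresponding terms on the
right. Hence
\begin{equation}\label{eq:alt}
\|e_y\|\le\delta\qquad\text{or}\qquad\vartheta\|\tilde e\|\le\Co\eta_w .
\end{equation}
In the first case, \eqref{eq:mono}, \eqref{eq:close} and \eqref{eq:stab} yield
\[
\vartheta\|\tilde e\|\le\|e_w\|\le\Co\eta_w+\|v\|\le\Co\eta_w+\Co^2\delta .
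\]
In the second case this bound on $\vartheta\|\tilde e\|$ is immediate. So in
both cases
\begin{equation}\label{eq:control}
\|e_u\|\le\eta_u+\vartheta^{-1}\bigl(\Co\eta_w+\Co^3\eta_y+\Co^4\eta_u\bigr).
\end{equation}

\smallskip\noindent
\emph{Step 3: the weights.}
The triangle inequality, the assumptions and \eqref{eq:stab} give
\begin{equation}\label{eq:total}
E^2\le(1+2\lambda\Co^2)\|e_u\|^2+2\lambda\Co^2\|e_y\|^2+2\eta^2,\qquad
\eta^2:=\eta_y^2+\varrho\eta_p^2+\eta_w^2+\varrho\eta_q^2 .
\end{equation}
By \eqref{eq:close} and \eqref{eq:stab},
$\|e_y\|^2\le2\Co^4\|e_u\|^2+2\Co^2\eta_y^2$. Squaring \eqref{eq:control} by
means of $(t_1+t_2+t_3+t_4)^2\le2t_1^2+4t_2^2+8t_3^2+8t_4^2$ bounds
$\|e_u\|^2$. With $M=1+2\lambda\Co^2+4\lambda\Co^6$, we arrive at
\[
E^2\le M\bigl(2\eta_u^2+\mu\Co^2\eta_w^2+2\mu\Co^6\eta_y^2
      +2\mu\Co^8\eta_u^2\bigr)+4\lambda\Co^4\eta_y^2+2\eta^2 .
\]
This is the assertion, because
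\[
\mathfrak C_y=2+4\lambda\Co^4+2\mu\Co^6M,\qquad
\mathfrak C_w=2+\mu\Co^2M,\qquad
\mathfrak C_u=(2+2\mu\Co^8)M.\qedhere
\]
\end{proof}

If $\eta_y^2,\eta_p^2,\eta_w^2,\eta_q^2$ are sums of element contributions, then
so is the bound, since $\eta_u^2=\sum_{K\in\T}\|\tilde u-\bar u_\T\|_{L^2(K)}^2$.
This is the localized form \cite[Theorem 5.2]{AOR}.

\subsection{Small regularization parameters}

The proof of Theorem \ref{th:main} is complete, but \eqref{eq:key} has one more
consequence. It is in the spirit of the improved dependence on $\vartheta$
found in \cite{GKVW}.

\begin{corollary}[a second bound]\label{co:second}
Let \textbf{Assumptions 1} and \textbf{2} hold, let $\eta$ be as in
\eqref{eq:total}, and set
$\Theta=(\Co\eta_y+\Co^2\eta_u)^2+\vartheta^{-1}\Co^2\eta_w^2$. Then
\[
E^2\le2(1+2\lambda\Co^2)(\eta_u^2+\vartheta^{-1}\Theta)
      +2\lambda\Co^2\Theta+2\eta^2 .
\]
\end{corollary}

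\begin{proof}
The Cauchy--Schwarz inequality in $\mathbb{R}^2$ turns \eqref{eq:key} into
$\|e_y\|^2+\vartheta\|\tilde e\|^2\le\Theta$. Hence $\|e_y\|^2\le\Theta$ and
$\|e_u\|^2\le2\eta_u^2+2\vartheta^{-1}\Theta$. Insert these bounds into
\eqref{eq:total}.
\end{proof}

\begin{remark}[comparison of the two bounds]\label{rk:alt}
As $\vartheta\to0$ with the other parameters fixed, Corollary \ref{co:second}
gives $\eta_y^2$ and $\eta_u^2$ weights of order $\vartheta^{-1}$, whereas
$\mathfrak C_y$ and $\mathfrak C_u$ are of order $\vartheta^{-2}$. The weight of
$\eta_w^2$ is of order $\vartheta^{-2}$ in both bounds. The corollary does not,
however, imply the theorem. Take $\varrho=0$ and $\vartheta=\Co^3$, and let
$\kappa\to\infty$, so that $\Co\to0$. Then $\mathfrak C_y\to10$, while the bound
in the corollary is at least $2\Co^{-1}\eta_y^2$. This is why the proof of
Theorem \ref{th:main} applies the alternative \eqref{eq:alt}, and not the
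Cauchy--Schwarz inequality, to \eqref{eq:key}.
\end{remark}

\end{document}
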